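# Comparison with independent sums and exact conditions for strong limit theorems under asymptotically almost negative association

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper compares partial sums of asymptotically almost negatively associated (AANA, for short) random variables with independent sums having the same marginals. For bounded summands and arbitrary coefficients $q(n)$, a comparison inequality with two error terms is proved, and neither term can be removed. It gives upper and lower tail bounds for arbitrary marginals. Under a mild condition on the size of the summands, it also determines the worst almost sure growth of the sums up to an absolute factor.

As applications, we find exactly when the classical theorems hold for every sequence with given coefficients. For identically distributed samples with the classical moment conditions and nonincreasing $q(n)$, the condition is $q(n)=O(n^{-1/2})$ for the Kolmogorov and Marcinkiewicz–Zygmund laws of order $1\le p<2$. In the same setting it is $\sum q(n)^2/\log\log n<\infty$ for the upper half of the law of the iterated logarithm, and $\sum q(n)^2<\infty$ for the Hsu–Robbins theorem. For arbitrary marginals and coefficients, Rosenthal's inequality of order $p>2$ holds if and only if $\sum q(n)^{2/(p-1)}<\infty$, and the three-series theorem acquires a fourth series.

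**Keywords:** AANA sequences; comparison inequality; strong law of large numbers; law of the iterated logarithm; Rosenthal inequality

## 1. Introduction

Most consistency results in nonparametric estimation rest on limit theorems for partial sums. For example, let $X_1,X_2,\dots$ be random variables (r.v.'s, for short) with a common distribution function (d.f., for short) $F$. Given a d.f. $K$ and a bandwidth $h_n>0$, the estimators

$$F_n(x)=\frac1n\sum_{i=1}^nI(X_i\le x),\qquad \widehat F_n(x)=\frac1n\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big)\tag{1}$$

are averages of monotone functions of the observations.

For independent r.v.'s the theory of such sums is classical. It includes the strong laws of Kolmogorov and Marcinkiewicz–Zygmund (see Petrov, 1995), the law of the iterated logarithm of Hartman and Wintner (1941), the complete convergence theorems of Hsu and Robbins (1947) and Baum and Katz (1965), and the inequality of Rosenthal (1970). For the negatively associated (NA, for short) r.v.'s of Joag-Dev and Proschan (1983), Matuła (1992) proved a maximal inequality and the strong law. Shao (2000) then showed that NA sums and their maxima are dominated by their independent counterparts in increasing convex order. This one comparison transfers the classical moment and exponential bounds to NA sequences.

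Chandra and Ghosal (1996a) introduced the following wider class.

**Definition 1.1:** A sequence $\{X_n,n\ge1\}$ is AANA if there are nonnegative numbers $q(n)\to0$ such that

$$\mathrm{Cov}\big(f(X_n),g(X_{n+1},\dots,X_{n+k})\big)\le q(n)\big\{\mathrm{Var}f(X_n)\,\mathrm{Var}\,g(X_{n+1},\dots,X_{n+k})\big\}^{1/2}\tag{2}$$

whenever $n,k\ge1$, the functions $f$ and $g$ are coordinatewise nondecreasing, and the variances are finite.

Chandra and Ghosal (1996a) obtained a maximal inequality and the Marcinkiewicz–Zygmund law under $\sum q(n)^2<\infty$. Yuan and An (2009) established Rosenthal-type inequalities. Further sufficient conditions for strong convergence were given by Chandra and Ghosal (1996b), Wang et al. (2003), Shen and Wu (2014) and Chen et al. (2015). We know of no counterpart of Shao's comparison in this literature, and of no necessary conditions on $q(n)$ for these theorems.

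Wu et al. (2025) studied $\widehat F_n$ and the related density and hazard rate estimators for AANA samples, and raised the question of optimal rates compared with independent samples. Ba et al. (2026) continued this work under another form of negative dependence. Wu et al. (2025) state the rate $(\log n/n)^{1/2}$ for $\widehat F_n$ assuming only $q(n)\to0$, but a further condition is needed. To see this, let $Y_0,Y_1,\dots$ be independent standard normal r.v.'s, and put

$$X_n=(1-q(n)^2)^{1/2}Y_n+q(n)Y_0,\qquad q(n)=n^{-1/4}.$$

Then (2) holds, because the maximal correlation of $X_n$ and $Y_0$ is $q(n)$. For the Gaussian kernel and $h_n\to0$, the conditional mean of $\widehat F_n(0)-F(0)$ given $Y_0$ has size of order $|Y_0|n^{-1/4}$, while its conditional variance is at most $1/n$.

In this paper, we study the underlying question: for given marginals and coefficients, how much larger can an AANA sum be than an independent one? Two mechanisms account for the difference. The first is a hidden event that shifts all the marginals at once. The second is a chain of nested rare events, which at probability level $u$ adds about $\log_2\log(1/u)$ summands.

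Section 2 lists the assumptions. Section 3 states the comparison theorem and the necessary and sufficient conditions that follow from it. Section 4 gives the extremal examples, and Section 5 concludes. The proofs are in the Appendix.

## 2. Basic assumptions

Write $S_0=0$, $S_k=X_1+\dots+X_k$ and $M_n=\max_{0\le k\le n}S_k$. A star marks the same quantity for independent r.v.'s $X_i^*$ with the same marginals. The standard deviation of $Y$ is $\sigma(Y)$. We use the notation

$$y_+=\max(y,0),\qquad y^{a,b}=\min\{\max(y,a),b\},\qquad y^{[x]}=y^{-x,x}.$$

The positive constants $c$ and $C$ may change from line to line.

**Assumptions:**

- **(A1)** Laws $\mu_1,\mu_2,\dots$ on $\mathbb R$ and numbers $q(1),q(2),\dots\in[0,1]$ are given. The class $\mathcal A$ consists of all sequences with $X_n\sim\mu_n$ that satisfy (2).
- **(A2)** The positive numbers $b_n$ are nondecreasing and tend to infinity, and one of the following holds:
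  - (i) $\sum_nE\min\{1,|X_n/b_n|^r\}<\infty$ for some $r\ge2$;
  - (ii) $\|X_n\|_\infty=o(b_n/\log\log\log b_n)$.
- **(A3)** Every $\mu_n$ is the law of one nondegenerate r.v. $X$ with $EX=0$, and $q(n)$ is nonincreasing.
- **(A4)** The numbers $b_n$ are positive and, for large $n$, $b_n/\sqrt n$ is nondecreasing and $b_n/n$ is nonincreasing.

**Remark 2.1:** The assumptions play the following roles.

(C1) The restriction $q(n)\le1$ loses nothing, and $q(n)\to0$ is never used. The class $\mathcal A$ contains the independent sequence. Property (2) is preserved by applying a nondecreasing function to each variable, by changing all signs, and by restricting to an interval of indices. It is also preserved by concatenating independent blocks, as one sees by conditioning on the later blocks.

(C2) Under (A3) and (A4), condition (A2)(i) holds automatically if $S_n^*=O(b_n)$ a.s.; see Section A.4. Example 4.3 shows that the $o$ in (A2)(ii) cannot be replaced by $O$.

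(C3) Assumptions (A3) and (A4) serve only to make the general criterion explicit.

## 3. Main results

For an integrable $Y$ and $0<u<1$, let

$$\mathrm{ES}_u(Y)=\min_{a\in\mathbb R}\{a+u^{-1}E(Y-a)_+\}$$

be the expected shortfall, that is, the mean of the upper $u$-fraction of the law of $Y$ (Rockafellar & Uryasev, 2002). The minimum is attained at any $(1-u)$-quantile. The functional is monotone and subadditive, and commutes with the addition of constants. Moreover, $P(Y>\mathrm{ES}_u(Y))\le u$, and $\mathrm{ES}_u(Y)\ge E(Y\mid B)$ whenever $P(B)=u$.

The effect of dependence on one summand is measured by

$$\delta(Y,q,u)=\inf_{a\le b}\Big\{E(a-Y)_++q\sqrt t\,\sigma(Y^{a,b})+tE(Y-b)_+\Big\},\qquad t=\frac{1-u}{u},\quad 0<u\le1.\tag{3}$$

This quantity is nonincreasing in $u$ and nondecreasing in $q$, and

$$\delta(Y,q,u)\le q\,\sigma(Y)/\sqrt u.\tag{4}$$

By Lemma A.1, it is the largest increase in the mean of $Y$ obtainable by conditioning on an event of probability $u$ whose maximal correlation with $Y$ is at most $q$.

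We begin with the comparison theorem. Put $L(u)=\log_2\log(e/u)+2$.

**Theorem 3.1:** *Assume* (A1), *and let each of $\mu_1,\dots,\mu_n$ be carried by an interval of length $m>0$.*

(i) *For every sequence in $\mathcal A$, every $0<u<1$ and every $\eta>0$,*

$$\mathrm{ES}_u(M_n)\le\mathrm{ES}_u(M_n^*)+\frac{1+\eta^{-1}}{\sqrt u}\sum_{i=1}^nq(i)\sigma(X_i)+(1+\eta)\,mL(u).\tag{5}$$

(ii) *Let $0<u\le1/2$ and $D(u)=\sum_{i\le n}\delta(X_i,q(i),u)$. Then*

$$\max\Big\{\mathrm{ES}_u(M_n^*),\ \sum_{i=1}^nEX_i+D(u)\Big\}\le\sup_{\mathcal A}\mathrm{ES}_u(M_n)\le\mathrm{ES}_u(M_n^*)+3D(u)+2mL(u).\tag{6}$$

**Remark 3.1:** For NA sequences, Shao (2000) gives (5) with no error terms. For AANA sequences both are needed. The lower bound in (6) accounts for the first. Example 4.2 shows that the second cannot be reduced to $c\,mL(u)$ with $c<1$, whatever constants multiply the other terms.

**Remark 3.2:** Apply (5) with $\eta=1$ to the centred summands of $\widehat F_n(x)$, and bound $M_n^*$ by Hoeffding's maximal inequality. For every $x$, kernel d.f. and bandwidth, this gives

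$$P\Big\{|\widehat F_n(x)-E\widehat F_n(x)|>\sqrt{\frac{\log(e/u)}{2n}}+\frac1{n\sqrt u}\sum_{i=1}^nq(i)+\frac{2L(u)}n\Big\}\le2u.$$

Next, we allow arbitrary marginals. For a finite index set $I$ and $x,y>0$, define

$$\pi_I(x,y)=\inf\Big\{u\in(0,1]:\ \sum_{i\in I}\delta\big(\pm X_i^{[x]},q(i),u\big)\le y\ \text{ for both signs}\Big\}.\tag{7}$$

The same sign is used throughout the sum. This number depends only on the marginals and the coefficients. Let

$$T(x)=\sup_{\mathcal A}P\Big(\max_{k\le n}|S_k|>x\Big),\qquad T^*(x)=P\Big(\max_{k\le n}|S_k^*|>x\Big).$$

**Theorem 3.2:** *Assume* (A1). *Let $I=\{1,\dots,n\}$, $x,y>0$, $r\ge2$ and $0<\varepsilon\le1$. Then*

$$T\big((1+\varepsilon)x+5y\big)\le C\{T^*(x)+\pi_I(x,y)+R(x)\},\tag{8}$$

*where $C$ depends only on $r$ and $\varepsilon$, and $R(x)=\sum_{i\le n}E\min\{1,|X_i/x|^r\}$. If $|X_i|\le m_0$ for all $i\le n$, one may instead take $R(x)=\exp(-2^{\varepsilon x/(56m_0)})$. Conversely, $T(x)\ge T^*(x)$ and*

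$$T(y/4)\ge\frac{y}{8(y+2x)}\,\pi_I(x,y).\tag{9}$$

These bounds determine the almost sure growth of the sums. Put

$$I_j=\{n:2^{j-1}<b_n\le2^j\},\qquad\pi_j(\lambda)=\pi_{I_j}(2^j,\lambda2^j),$$

$$\Lambda^*=\limsup_{n\to\infty}\frac{|S_n^*|}{b_n},\qquad\Lambda_q=\inf\Big\{\lambda>0:\sum_{j\ge1}\pi_j(\lambda)<\infty\Big\},$$

with $\inf\emptyset=\infty$. By the zero–one law, $\Lambda^*$ is a.s. a constant in $[0,\infty]$.

**Theorem 3.3:** *Assume* (A1) *and* (A2). *Every sequence in $\mathcal A$ satisfies*

$$\limsup_{n\to\infty}|S_n|/b_n\le\Lambda^*+20\Lambda_q\quad\text{a.s.},$$

*and some sequence in $\mathcal A$ satisfies*

$$\limsup_{n\to\infty}|S_n|/b_n\ge\max\{\Lambda^*,\Lambda_q/8\}\quad\text{a.s.}$$

*In particular, $S_n/b_n\to0$ a.s. throughout $\mathcal A$ if and only if $\Lambda^*=\Lambda_q=0$.*

For identically distributed samples, the criterion reduces to a single series.

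**Theorem 3.4:** *Assume* (A1), (A3), (A4) *and $\Lambda^*<\infty$. Put $Z_n=\min\{1,|X|/b_n\}$. Then $\limsup|S_n|/b_n\le\Lambda^*$ a.s. for every sequence in $\mathcal A$ if and only if*

$$\sum_{n=1}^\infty E\min\{Z_n,\ n\,q(n)^2Z_n^2\}<\infty.\tag{10}$$

*If* (10) *fails and $b_n=o(n)$, then $\limsup|S_n|/b_n=\infty$ a.s. for some sequence in $\mathcal A$.*

**Corollary 3.1:** *Let $q(n)\in[0,1]$ be nonincreasing, and consider identically distributed sequences satisfying* (2).

(i) *Let $1\le p<2$. Then $S_n/n^{1/p}\to0$ a.s. for all such sequences with $EX_1=0$ and $E|X_1|^p<\infty$ if and only if $q(n)=O(n^{-1/2})$.*

(ii) *Fix a marginal law with mean zero and variance $\sigma^2\in(0,\infty)$. Then*

$$\limsup_{n\to\infty}\frac{|S_n|}{\sqrt{2n\log\log n}}\le\sigma\quad\text{a.s.}$$

*for all such sequences if and only if $\sum_{n\ge3}q(n)^2/\log\log n<\infty$.*

(iii) *Let $p\ge2$, and fix a nondegenerate marginal law with mean zero and finite $p$th moment. Then*

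$$\sum_nn^{p-2}P\Big(\max_{k\le n}|S_k|>\varepsilon n\Big)<\infty$$

*for all such sequences and all $\varepsilon>0$ if and only if $\sum_nn^{p-2}q(n)^2<\infty$.*

**Remark 3.3:** Condition (10) also gives the exact moment needed when the coefficients decay slowly. Take $b_n=n$ and sum inside the expectation.

- If $q(n)=n^{-\gamma}$ with $0<\gamma<1/2$, the strong law holds throughout $\mathcal A$ exactly when $E|X|\log(1+|X|)<\infty$.
- If $q(n)=(\log en)^{-\gamma}$ with $\gamma>1/2$, the condition is $E|X|^{1+1/(2\gamma)}<\infty$.
- If $q(n)=(\log en)^{-\gamma}$ with $0<\gamma\le1/2$, every nondegenerate marginal admits a counterexample.

The sufficiency in Corollary 3.1(i) can also be obtained from the second-moment recursion of Chandra and Ghosal (1996a). The new point there is necessity.

**Remark 3.4:** If $EX^2<\infty$ and $b_n=o(n)$, then (10) is equivalent to $\sum nq(n)^2/b_n^2<\infty$; see Section A.5. Apply this to centred indicators, with $0<F(x)<1$ and $q(n)$ nonincreasing. It follows that $F_n(x)-F(x)=O((\log n/n)^{1/2})$ a.s. throughout $\mathcal A$ if and only if $\sum_{n\ge2} q(n)^2/\log n<\infty$. A two-valued counterexample lifts to the marginal $F$ by independent sampling from $F$ conditioned on either side of $x$, and this preserves (2). Thus Lemma A.1 of Wu et al. (2025), as stated there, fails already for $q(n)=n^{-1/2}$.

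Finally, we give two results for arbitrary marginals and coefficients.

**Theorem 3.5:** *Assume* (A1), *and let $p>2$, $EX_i=0$ and $E|X_i|^p<\infty$. Every sequence in $\mathcal A$ satisfies*

$$E\max_{k\le n}|S_k|^p\le C_p\Big\{\sum_{i=1}^nE|X_i|^p+\Big(\sum_{i=1}^nEX_i^2\Big)^{p/2}+\Big(\sum_{i=1}^nq(i)^{2/p}\|X_i\|_p\Big)^p\Big\}.\tag{11}$$

*If the last term is omitted, the best constant valid for all centred marginals is of order $\big(1+\sum_{i\le n}q(i)^{2/(p-1)}\big)^{p-1}$, up to factors depending only on $p$. It is therefore bounded in $n$ if and only if $\sum_nq(n)^{2/(p-1)}<\infty$.*

**Remark 3.5:** The corresponding inequality of Yuan and An (2009) has the exponent $2^{1-k}-2/p$, where $2^k<p\le2^{k+1}$, in place of $2/p$. The two agree when $p$ is a power of two. For other $p$, (11) is stronger.

**Theorem 3.6:** *Assume* (A1). *The series $\sum X_n$ converges a.s. for every sequence in $\mathcal A$ if and only if the following four series converge:*

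$$\sum_nP(|X_n|>1),\qquad\sum_nEX_n^{[1]},\qquad\sum_n\mathrm{Var}X_n^{[1]},\qquad\sum_n\delta\big(X_n^{[1]},q(n),\tfrac12\big).$$

## 4. Examples

This section constructs the sequences behind the lower bounds. Let $U$ be uniform on $(0,1)$. For $0<u<1$, let $\mathcal W(q,u)$ be the set of nondecreasing functions $w:(0,1)\to[0,1]$ such that

$$Ew(U)=u,\qquad\mathrm{Var}\,w(U)\le q^2u(1-u).$$

**Example 4.1 (a hidden event):** Choose $w_i\in\mathcal W(q(i),u)$, and let $\Theta$ be Bernoulli with mean $u$. Given $\Theta$, let the $U_i$ be independent, with densities $w_i/u$ if $\Theta=1$ and $(1-w_i)/(1-u)$ if $\Theta=0$. Each $U_i$ is uniform, so $X_i=Q_i(U_i)$ has law $\mu_i$, where $Q_i$ is the quantile function of $\mu_i$.

Since $E(\Theta\mid U_i)=w_i(U_i)$, every square integrable $f(X_i)$ satisfies

$$\mathrm{Var}\,E[f(X_i)\mid\Theta]=\frac{\mathrm{Cov}(f(X_i),w_i(U_i))^2}{u(1-u)}\le q(i)^2\,\mathrm{Var}f(X_i).$$

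Conditional independence and the Cauchy–Schwarz inequality now give (2), even for nonmonotone $f$ and $g$.

**Example 4.2 (nested events):** Let $n\ge2$ and $0<\beta<1$, and put

$$p_i=\beta^{\,1-2^{i-1-n}},\qquad X_i=I(U\le p_i),\qquad1\le i\le n.$$

Then $p_1<\dots<p_n=\sqrt\beta$ and $p_i^2=\beta p_{i+1}$. Also

$$E(X_i\mid X_{i+1},\dots,X_n)=(p_i/p_{i+1})X_{i+1}.$$

Hence (2) holds with $q(n)=0$ and $q(i)^2=p_i/p_{i+1}\le\beta^{2^{-n}}$ for $i<n$. These coefficients satisfy $q(i)\sigma(X_i)\le\sqrt\beta$.

Take $\beta=n^{-2^{n+1}}$ and $u=p_1=n^2\beta$. Then $\mathrm{ES}_u(M_n)=n$, whereas

$$\mathrm{ES}_u(M_n^*)\le1+\frac1u\sum_{i<l}p_ip_l\le2,\qquad\frac1{\sqrt u}\sum_{i=1}^nq(i)\sigma(X_i)\le1.$$

Since $L(u)/n\to1$, this proves the last claim of Remark 3.1.

**Example 4.3 (the triple logarithm):** For each large $j$, take the vector of Example 4.2 with length $J_j=\lfloor\log\log j\rfloor$ and $\beta_j=1/(j\log^2j)$, and multiply it by $2^j/J_j$. Concatenate these blocks independently, and put $b_n=2^j$ on block $j$. Then $q(n)\to0$ and $\|X_n\|_\infty\sim b_n/\log\log\log b_n$.

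By (4), $\pi_j(\lambda)\le\beta_j/\lambda^2$, so $\Lambda_q=0$. In the independent sequence, block $j$ has three or more nonzero terms with probability at most $J_j^3\beta_j^{3/2}$. This is summable, so $\Lambda^*=0$.

In the dependent sequence, all terms of block $j$ are nonzero with probability $\beta_j^{1-2^{-J_j}}$, which exceeds $1/j$ for large $j$. Hence $\limsup S_n/b_n\ge1$ a.s., and the upper bound of Theorem 3.3 fails.

## 5. Conclusion

We have compared AANA sums with independent sums and obtained necessary and sufficient conditions for the main strong limit theorems. The customary assumption $\sum q(n)^2<\infty$ can now be placed. For identically distributed samples with nonincreasing coefficients, it is exactly the condition for the Hsu–Robbins theorem. It is more than is needed for the strong laws and the upper law of the iterated logarithm. It is not enough for Rosenthal's inequality of any order $p>2$.

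The statements about $F_n$ and $\widehat F_n$ concern a fixed point $x$, and we do not claim uniformity in $x$. The constants $20$ and $1/8$ in Theorem 3.3 have not been optimized. It remains open to find a criterion for the strong law for non-identical marginals that violate (A2). By Example 4.3, such a criterion must account for nested events.

## References

Ba, P., Feng, Z., Shi, J., & Lyu, Y. (2026). Uniform strong convergence of kernel-type estimators for $m$-LENQD sequences with applications. arXiv:2610.36496.

Baum, L. E., & Katz, M. (1965). Convergence rates in the law of large numbers. *Transactions of the American Mathematical Society*, *120*, 108–123.

Chandra, T. K., & Ghosal, S. (1996a). Extensions of the strong law of large numbers of Marcinkiewicz and Zygmund for dependent variables. *Acta Mathematica Hungarica*, *71*, 327–336.

Chandra, T. K., & Ghosal, S. (1996b). The strong law of large numbers for weighted averages under dependence assumptions. *Journal of Theoretical Probability*, *9*, 797–809.

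Chen, Z. Y., Wang, X. J., & Hu, S. H. (2015). Strong laws of large numbers for weighted sums of asymptotically almost negatively associated random variables. *RACSAM*, *109*, 135–152.

Hardy, G. H., Littlewood, J. E., & Pólya, G. (1952). *Inequalities* (2nd ed.). Cambridge University Press.

Hartman, P., & Wintner, A. (1941). On the law of the iterated logarithm. *American Journal of Mathematics*, *63*, 169–176.

Hoffmann-Jørgensen, J. (1974). Sums of independent Banach space valued random variables. *Studia Mathematica*, *52*, 159–186.

Hsu, P. L., & Robbins, H. (1947). Complete convergence and the law of large numbers. *Proceedings of the National Academy of Sciences*, *33*, 25–31.

Joag-Dev, K., & Proschan, F. (1983). Negative association of random variables with applications. *The Annals of Statistics*, *11*, 286–295.

Matuła, P. (1992). A note on the almost sure convergence of sums of negatively dependent random variables. *Statistics & Probability Letters*, *15*, 209–213.

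Petrov, V. V. (1995). *Limit Theorems of Probability Theory*. Oxford University Press.

Rockafellar, R. T., & Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance*, *26*, 1443–1471.

Rosenthal, H. P. (1970). On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables. *Israel Journal of Mathematics*, *8*, 273–303.

Shao, Q. M. (2000). A comparison theorem on moment inequalities between negatively associated and independent random variables. *Journal of Theoretical Probability*, *13*, 343–356.

Shen, A. T., & Wu, R. C. (2014). Strong convergence for sequences of asymptotically almost negatively associated random variables. *Stochastics*, *86*, 291–303.

Wang, Y. B., Yan, J. G., & Cheng, F. Y. (2003). The strong law of large numbers and the iterated logarithm for product sums of NA and AANA random variables. *Southeast Asian Bulletin of Mathematics*, *27*, 369–384.

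Wu, S., Wu, Y., Yang, W., & Wang, X. (2025). The uniformly strong consistency of kernel-type distribution estimator under asymptotically almost negatively associated samples. *Statistical Theory and Related Fields*, *9*, 124–140.

Yuan, D., & An, J. (2009). Rosenthal type inequalities for asymptotically almost negatively associated random variables and applications. *Science in China Series A*, *52*, 1887–1904.

## Appendix. Proofs of Theorems 3.1–3.6 and Corollary 3.1

**Lemma A.1:** *Let $Y$ be integrable with quantile function $Q$, and let $0<u<1$. Then*

$$\delta(Y,q,u)=\max_{w\in\mathcal W(q,u)}u^{-1}\mathrm{Cov}(Q(U),w(U)).$$

*Consequently, $\delta(g(Y),q,u)\le\delta(Y,q,u)$ for every nondecreasing $1$-Lipschitz function $g$.*

*Proof.* Take $Y=Q(U)$, and write $w$ for $w(U)$. Both sides vanish when $q=0$, so let $\rho^2=q^2u(1-u)>0$. Since $Y=Y^{a,b}-(a-Y)_++(Y-b)_+$, every $w\in\mathcal W(q,u)$ satisfies

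$$\mathrm{Cov}(Y,w)\le uE(a-Y)_++\rho\,\sigma(Y^{a,b})+(1-u)E(Y-b)_+.\tag{A.1}$$

This proves one inequality.

For the other, let $v(s_1,s_2)$ be the supremum of $E(Yw)$ over all measurable $w$ with $0\le w\le1$, $Ew=s_1$ and $Ew^2\le s_2$. The function $v$ is concave, nondecreasing in $s_2$, and finite near $(u,u^2+\rho^2)$. Let $v_0$ be its value at that point, and let $(a,\lambda/2)$ be a supergradient there. Then $\lambda\ge0$, and every $w$ with values in $[0,1]$ satisfies

$$v_0\ge au+E[(Y-a)w]-\tfrac\lambda2Ew^2+\tfrac\lambda2(u^2+\rho^2).$$

Put $b=a+\lambda$ and $Z=Y^{a,b}-a$. If $\lambda>0$, the choice $w=Z/\lambda$ and the arithmetic–geometric mean inequality give

$$v_0\ge au+E(Y-b)_++\frac{EZ^2}{2\lambda}+\frac\lambda2(u^2+\rho^2)\ge uEY^{a,b}+E(Y-b)_++\rho\,\sigma(Y^{a,b}).$$

If $\lambda=0$, the same final bound follows from $w=I(Y>a)$. Hence $v_0-uEY$ is at least the right side of (A.1) for this pair $a,b$.

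Replacing $w$ by its increasing rearrangement preserves the constraints and does not decrease $E(Yw)$. The supremum over nondecreasing $w$ is attained, by Helly's selection theorem and dominated convergence.

The last assertion holds because $Y-g(Y)$ and $w$ are both nondecreasing in $U$, and so have nonnegative covariance. ∎

**Lemma A.2:** *Let $Y_1,\dots,Y_n\ge0$ be bounded and satisfy* (2). *For $r\ge2$ and $z>0$,*

$$P\Big(\sum_iY_i>z\Big)\le C_r\Big\{z^{-r}\sum_iEY_i^r+z^{-2}\Big(\sum_i[EY_i+q(i)\sigma(Y_i)]\Big)^2\Big\}.$$

*Proof.* By scaling, take $z=1$. Let $\phi(s)=\int_0^s\min(v,1)^{r-1}\,dv$. For $s,y\ge0$,

$$\phi'(s)^2\le r\phi(s),\qquad\phi(s+y)\le\phi(s)+2^{r-1}\{y\phi'(s)+y^r\}.$$

Put $A=E\phi(\sum_iY_i)$. Since $\phi'$ is nondecreasing, (2) gives

$$E\Big[Y_i\,\phi'\Big(\sum_{l>i}Y_l\Big)\Big]\le[EY_i+q(i)\sigma(Y_i)]\sqrt{rA}.$$

Adding the variables one at a time, from the last to the first, we obtain

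$$A\le2^{r-1}\Big\{\sqrt{rA}\sum_i[EY_i+q(i)\sigma(Y_i)]+\sum_iEY_i^r\Big\}.$$

Solve for $A$ and use $P(\sum_iY_i>1)\le rA$. ∎

**Lemma A.3:** *Let $X$ be nondegenerate with mean zero. Let $I$ contain $N$ indices, each with the law of $X$ and coefficient $q$. Put*

$$h(N,x,q)=N\,E\min\{Z,Nq^2Z^2\},\qquad Z=\min\{1,|X|/x\}.$$

*Then $\pi_I(x,\lambda x)\le C_\lambda h(N,x,q)$. Moreover, there are $x_0,\rho_0>0$, depending only on the law of $X$, such that*

$$\pi_I(x,\lambda x)\ge c_{\lambda,X}\min\{1,h(N,x,q)\}\qquad\text{if }x\ge x_0\text{ and }\lambda x/N\le\rho_0.$$

*Proof.* We may assume $q>0$. Put

$$\rho=\lambda x/N,\qquad b=\rho/q^2,\qquad Y=X^{[x]},\qquad\chi(v)=v\min(1,v/b),\qquad H=E\chi(|Y|).$$

Then $H/\rho$ is comparable to $h(N,x,q)$, with constants depending only on $\lambda$.

We have $E(|Y|-b)_+\le H$ and $E(Y^{[b]})^2\le bH$. Taking $a=-b$ in (3) gives, for $t\ge1$,

$$\delta(\pm Y,q,u)\le tH+\sqrt{\rho tH}.$$

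If $4H\le\rho$, the choice $t=\rho/(4H)$ shows that $\pi_I(x,\lambda x)\le4H/\rho$. Otherwise this bound is trivial.

For the lower bound, choose $a_0>0$ such that $p_0=\min\{P(X>a_0),P(X<-a_0)\}>0$. Choose $x_0>a_0$ such that $|EY|\le a_0/2$ for $x\ge x_0$, and put $\rho_0=a_0/4$. Let $H_\pm=E[\chi(|Y|)I(\pm Y>a_0)]$. By symmetry, assume $H_+\ge H_-$. Then

$$H\le2H_++\chi(a_0)\le(2+1/p_0)H_+.$$

The variable $g=\min(1,Y/b)I(Y>a_0)$ is a nondecreasing function of $Y$, and

$$Eg\le H_+/a_0,\qquad Eg^2\le H_+/b,\qquad\mathrm{Cov}(Y,g)\ge H_+/2.$$

Set

$$u=\min\Big\{\frac12,\frac{H_+}{32\rho}\Big\},\qquad s=\frac{4\rho u}{H_+}\le\frac18,\qquad w=u+s(g-Eg).$$

Then $0\le w\le1$, $Ew=u$, $\mathrm{Var}\,w\le q^2u/2$ and $\mathrm{Cov}(Y,w)/u\ge2\rho$. Lemma A.1 gives $N\delta(Y,q,u)>\lambda x$, so $\pi_I(x,\lambda x)\ge u$. ∎

**Lemma A.4:** *For $p>2$,*

$$\int_0^1\delta(Y,q,u)^p\,du\le C_p\,q^2E|Y|^p.$$

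*For $p\ge2$, $\delta(Y,q,u)\le C_p\,q^{2/p}u^{-1/p}\|Y\|_p$.*

*Proof.* The integral over $[q^2,1]$ is bounded by using (4). Let $\xi$ be the decreasing rearrangement of $|Y|$. For $u=q^2s$ with $0<s<1$, take $a=\xi(s)$ and $b\to\infty$ in (3). This gives

$$\delta(Y,q,u)\le\xi(s)+E|Y|+\Big(\frac1s\int_0^s\xi^2\Big)^{1/2}\le3\Big(\frac1s\int_0^s\xi^2\Big)^{1/2}.$$

Hardy's inequality in $L^{p/2}$ proves the first assertion. The second follows from the first by monotonicity in $u$ when $p>2$, and from (4) when $p=2$. ∎

### A.1 Proof of Theorem 3.1

(i) We use Lindeberg's replacement method together with the backward recursion for maxima used by Matuła (1992), Chandra and Ghosal (1996a) and Shao (2000). Two auxiliary variables control the error. A uniform variable splits the test function into products of monotone functions. The logarithm of an exponential variable bounds the resulting variances.

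Let $X_i\in[c_i,c_i+m]$, and put $\ell=(1+\eta)m$. Take $\tau$ uniform on $[0,\eta m]$ and $\mathcal E$ standard exponential. Let $\tau$, $\mathcal E$, $\{X_i\}$ and $\{X_i^*\}$ be mutually independent. Define $N=\ell\log_2\mathcal E$ and $\phi(s)=E(s+N)_+$. Then

$$G(s):=\phi'(s)=\exp(-2^{-s/\ell}),\qquad G(s+\ell)^2=G(s).\tag{A.2}$$

Put $V_{n+1}=0$ and $V_i=(X_i+V_{i+1})_+$. Each $V_i$ is a nondecreasing function of $X_i,\dots,X_n$, and $V_1=M_n$. For $1\le i\le n+1$, define

$$H_i=\max\{M_{i-1}^*,\ S_{i-1}^*+V_i-\tau\}.$$

Then $H_1\ge M_n-\eta m$ and $H_{n+1}=M_n^*$.

Fix $i\le n$. Since $S_{i-1}^*-\tau\le M_{i-1}^*$,

$$H_i=\max\{M_{i-1}^*,\ S_{i-1}^*+X_i+V_{i+1}-\tau\}.$$

Let $H_i'$ be this expression with $X_i^*$ in place of $X_i$. Clearly $H_i'\le H_{i+1}$. Let $a$ be a $(1-u)$-quantile of the continuous r.v. $H_i'+N$, so that

$$EG(H_i'-a)=u,\qquad\mathrm{ES}_u(H_i'+N)=a+u^{-1}E\phi(H_i'-a).\tag{A.3}$$

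Define the bounded nondecreasing functions

$$\kappa(s)=P(\tau<s),\qquad g(v)=E\big[G(S_{i-1}^*+v-a)\,I(S_{i-1}^*+v>M_{i-1}^*)\big].$$

For fixed $x$ and $v$, the fundamental theorem of calculus and Fubini's theorem give

$$E\phi\big(\max\{M_{i-1}^*,S_{i-1}^*+x+v-\tau\}-a\big)=E\phi(M_{i-1}^*-a)+\int_{\mathbb R}\kappa(x-s)\,g(v+s)\,ds.$$

Consequently,

$$E\phi(H_i-a)-E\phi(H_i'-a)=\int_{\mathbb R}\mathrm{Cov}\big(\kappa(X_i-s),g(V_{i+1}+s)\big)\,ds.\tag{A.4}$$

The variable $\kappa(X_i-s)$ is constant unless $s$ lies in $[c_i-\eta m,c_i+m]$, an interval of length $\ell$. Since $\kappa$ has Lipschitz constant $1/(\eta m)$, the standard deviation of this variable is at most $\sigma(X_i)/(\eta m)$.

For $s$ in that interval, $S_{i-1}^*+V_{i+1}+s\le H_i'+\ell$. By Jensen's inequality, (A.2) and (A.3),

$$Eg(V_{i+1}+s)^2\le EG(H_i'-a+\ell)^2=EG(H_i'-a)=u.$$

Thus (2) bounds (A.4) by $(1+\eta^{-1})q(i)\sigma(X_i)\sqrt u$. Using the same $a$ in the definition of $\mathrm{ES}_u(H_i+N)$, we obtain

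$$\mathrm{ES}_u(H_i+N)\le\mathrm{ES}_u(H_{i+1}+N)+(1+\eta^{-1})q(i)\sigma(X_i)/\sqrt u.\tag{A.5}$$

It remains to remove $N$. We have $E\log_2\mathcal E=-0.83\ldots>-1$, so Jensen's inequality gives

$$\mathrm{ES}_u(H_1+N)\ge\mathrm{ES}_u(H_1)+EN\ge\mathrm{ES}_u(M_n)-2\ell.$$

Also $\mathrm{ES}_u(\mathcal E)=\log(e/u)$. Subadditivity and concavity of the logarithm give

$$\mathrm{ES}_u(H_{n+1}+N)\le\mathrm{ES}_u(M_n^*)+\ell\log_2\log(e/u).$$

Summing (A.5) over $i$ proves (5).

(ii) For $a_i\le b_i$, put $X_i'=X_i^{a_i,b_i}-EX_i^{a_i,b_i}+EX_i$. These variables satisfy (2), have ranges of length at most $m$, and obey

$$X_i\le X_i'+E(a_i-X_i)_++(X_i-b_i)_+.$$

Both $X_i'$ and the centred variable $X_i-X_i'$ are nondecreasing functions of $X_i$. Hence, for every convex $\varphi$ with right derivative $\varphi'$,

$$E\varphi(X_i)-E\varphi(X_i')\ge\mathrm{Cov}(\varphi'(X_i'),X_i-X_i')\ge0.$$

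The function $(M_n^*-a)_+$ is convex in each summand. Therefore replacing the independent summands by their primed versions does not increase $\mathrm{ES}_u(M_n^*)$.

Apply (i) with $\eta=1$ to the $X_i'$, and use $\mathrm{ES}_u(Y)\le EY/u$ for $Y\ge0$. We get

$$\mathrm{ES}_u(M_n)\le\mathrm{ES}_u(M_n^*)+2mL(u)+\sum_i\Big\{E(a_i-X_i)_++\frac{2q(i)}{\sqrt u}\sigma(X_i^{a_i,b_i})+\frac{E(X_i-b_i)_+}u\Big\}.$$

Since $1/u\le2t$, minimizing over $a_i,b_i$ gives the upper bound in (6).

For the lower bound, use the independent sequence and Example 4.1. With the maximizers of Lemma A.1, the latter has $E(S_n\mid\Theta=1)=\sum_iEX_i+D(u)$. ∎

### A.2 Proof of Theorem 3.2

By scaling, take $x=1$ in (8). Put $\gamma=\varepsilon/7$, and fix any $v>T^*(1)+\pi_I(1,y)+R(1)$. It suffices to prove the bound $Cv$, and we may assume that $v$ is smaller than a constant depending on $r$ and $\varepsilon$. Define

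$$m=\frac{\gamma}{8\log_2\log(1/v)},\qquad W_i=X_i^{[m]},\qquad Y_i=X_i^{[1]}-W_i.$$

With the first choice of $R$,

$$\sum_iP(|X_i|>1)\le v,\qquad\sum_iE|Y_i|^r\le v,\qquad\sum_iE|Y_i|\le m^{1-r}v\le\sqrt v.\tag{A.6}$$

With the second choice, $m_0<m$ and all three sums vanish.

*The independent sum.* Let $B^*=\max_k|\sum_{i\le k}W_i^*|$. Apply Lemma A.2 with zero coefficients to the $|Y_i^*|$. Together with (A.6), this gives

$$P(B^*>1+\gamma)\le C_1v,\qquad C_1=C_1(r,\varepsilon)\ge1.$$

We now use the stopping argument of Hoffmann-Jørgensen (1974). When the absolute partial sum first exceeds $s\ge0$, it is at most $s+1$. To exceed $s+5$ later, it needs an increment of size greater than $4$. By independence,

$$P(B^*>s+5)\le P(B^*>s)P(B^*>2)\le\tfrac12P(B^*>s).$$

Hence $E(B^*-1-\gamma)_+\le10C_1v$. Put $u=10C_1v/\gamma$, which we may assume is at most $1/2$. Then $\mathrm{ES}_u(B^*)\le1+2\gamma$.

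*The small summands.* Since $u>\pi_I(1,y)$, Lemma A.1 gives $\sum_i\delta(W_i,q(i),u)\le y$. The $W_i$ have ranges of length at most $2m$, and $4mL(u)\le\gamma/2+8m\le\gamma$. By (6),

$$P\Big(\max_k\sum_{i\le k}W_i>1+3\gamma+3y\Big)\le u.\tag{A.7}$$

*The large summands.* Put $Z_i=(Y_i)_+$. Lemma A.1 also gives $\sum_i\delta(Z_i,q(i),u)\le y$. Choose $a_i\le b_i$ so that the corresponding expressions in (3) sum to at most $y+\gamma$. Because $Z_i\ge0$, we may take $a_i,b_i\ge0$.

Put $Z_i'=Z_i^{a_i,b_i}-a_i$. Then $0\le Z_i'\le Z_i$ and $Z_i\le a_i+Z_i'+(Z_i-b_i)_+$. From $a_i\le E(a_i-Z_i)_++EZ_i$, (A.6) and $t\ge1/(2u)$, we obtain

$$\sum_ia_i\le y+2\gamma,\qquad\sum_iq(i)\sigma(Z_i')\le(1+y)\sqrt{2u},\qquad\sum_iE(Z_i-b_i)_+\le2u(1+y).$$

Let $z=\gamma(1+y)$. By Lemma A.2 and Markov's inequality, each of $\sum_iZ_i'$ and $\sum_i(Z_i-b_i)_+$ exceeds $z$ with probability at most $Cv$.

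Combining this with (A.6) and (A.7), we find that outside an event of probability $Cv$,

$$M_n\le(1+3\gamma+3y)+(y+2\gamma)+2z\le1+\varepsilon+5y.$$

The same argument applies to $-X_i$, which proves (8).

*The lower bound.* Let $0<u<\pi_I(x,y)$. After changing all signs if necessary,

$$d:=\sum_i\delta(X_i^{[x]},q(i),u)>y.$$

Use Example 4.1 with the maximizers of Lemma A.1 for the $X_i^{[x]}$, and condition on $\Theta=1$. The densities $w_i/u$ are nondecreasing. We may therefore construct independent pairs $(X_i,X_i^*)$ with $X_i\ge X_i^*$ and $X_i^*\sim\mu_i$.

The differences $X_i^{[x]}-(X_i^*)^{[x]}$ are independent and lie in $[0,2x]$. Their sum $\Sigma$ satisfies

$$E\Sigma=d,\qquad E\Sigma^2\le d^2+2xd,\qquad S_n\ge S_n^*+\Sigma.$$

Put $\alpha=y/(8(y+2x))$. The Paley–Zygmund inequality gives $P(\Sigma>y/2)\ge2\alpha$.

If $T^*(y/4)\ge\alpha$, then (9) is immediate. Otherwise $P(S_n>y/4\mid\Theta=1)\ge\alpha$, so $T(y/4)\ge\alpha u$. Let $u\uparrow\pi_I(x,y)$. ∎

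### A.3 Proof of Theorem 3.3

For the upper bound, assume that $\Lambda^*$ and $\Lambda_q$ are finite. By (A2), $\sum P(|X_n|>b_n)<\infty$. We may thus replace $X_n$ by $X_n^{[2^j]}$ for $n\in I_j$, in both the dependent and the independent sequence. This changes neither the upper limits nor the $\pi_j$.

Fix $0<\varepsilon<1$, put $\theta=1+\varepsilon$, and choose an integer $l$ with $\theta^{-l}(\Lambda^*+1)\le\varepsilon$. For large $k$, define

$$n_k=\max\{n:b_n\le\theta^k\},\qquad J_k=(n_{k-l},n_k],\qquad B_k=\max_{n\in J_k}|S_n-S_{n_{k-l}}|,$$

with $B_k=0$ if $J_k$ is empty. Put

$$x_k=(\Lambda^*+2\varepsilon)\theta^k,\qquad\lambda=\Lambda_q+\varepsilon,\qquad y_k=4\lambda\theta^k.$$

We apply (8) on $J_k$ and check that its three terms are summable in $k$.

First, $\limsup B_k^*/\theta^k\le\Lambda^*+\varepsilon$ a.s., and the $B_k^*$ are independent along each residue class modulo $l$. The second Borel–Cantelli lemma gives $\sum_kP(B_k^*>x_k)<\infty$.

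Second, a block $I_j$ that meets $J_k$ has $\theta^{k-l}<2^j<2\theta^k$. The sum of $\lambda2^j$ over these blocks is at most $y_k$. By (7) and Lemma A.1, $\pi_{J_k}(x_k,y_k)$ is at most the largest of the corresponding $\pi_j(\lambda)$. Each $j$ occurs for a bounded number of $k$, so these terms are summable.

Third, under (A2)(i) the first choice of $R(x_k)$ is summable, because each index lies in at most $l$ windows. Under (A2)(ii), the variables in $J_k$ are bounded by $o(\theta^k/\log\log k)$. The second choice of $R(x_k)$ is then at most $\exp(-\log^2k)$ for large $k$.

It follows that a.s. $B_k\le A\theta^k$ for all large $k$, where $A=(1+\varepsilon)(\Lambda^*+2\varepsilon)+20\lambda$. For $n_{k-1}<n\le n_k$, we have $b_n>\theta^{k-1}$ and

$$|S_n|\le B_k+B_{k-l}+\dots+O(1)\le\frac{A\theta^k}{1-\varepsilon}+O(1).$$

Letting $\varepsilon\to0$ proves the upper bound.

For the lower bound, the independent sequence attains $\Lambda^*$. Suppose $\Lambda_q>0$. Choose positive nondecreasing numbers $\lambda_j<\Lambda_q$ that tend to $\Lambda_q$ so slowly that $\sum_j\pi_j(\lambda_j)=\infty$.

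By (9), each $I_j$ carries a vector with the prescribed marginals and coefficients whose maximal absolute partial sum exceeds $\lambda_j2^j/4$ with probability at least $c\pi_j(\lambda_j)$. Here $c$ depends only on $\lambda_1$. Concatenate these vectors independently. The resulting sequence belongs to $\mathcal A$, and a.s. infinitely many of these events occur.

When the $j$th event occurs, $|S_n|>\lambda_j2^j/8\ge\lambda_jb_n/8$ for some $n\in I_j\cup\{\min I_j-1\}$. Hence $\limsup|S_n|/b_n\ge\Lambda_q/8$ a.s. ∎

### A.4 Proof of Theorem 3.4

After changing finitely many $b_n$, we may assume that (A4) holds for all $n$.

We first verify (A2)(i). Let $A=2\Lambda^*+1$ and $\nu(v)=\#\{n:Ab_n<v\}$. Since $\limsup|X_n^*|/b_n<A$ a.s., the Borel–Cantelli lemma gives $E\nu(|X|)<\infty$. Because $b_n/\sqrt n$ is nondecreasing,

$$\sum_n\min\{1,(v/b_n)^3\}\le A^3\Big\{\nu(v)+\sum_{n>\nu(v)}\Big(\frac{\nu(v)+1}n\Big)^{3/2}\Big\}\le C(1+\nu(v)).$$

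Thus (A2)(i) holds with $r=3$.

Now let $n_j=\max\{n:b_n\le2^j\}$. By (A4), $2n_j\le n_{j+1}<4(n_j+1)$ for large $j$. Hence $|I_j|$, $n_j$ and $n_{j-1}$ are comparable, and $2^j/|I_j|\le4b_{n_j}/n_j$.

The function $h$ of Lemma A.3 is nondecreasing in $q$, and it changes by a bounded factor when $N$ and $x$ do. Put $h_j=h(n_j,2^j,q(n_j))$. Since $q(n)$ is nonincreasing,

$$c\,h_j\le\sum_{n\in I_j}E\min\{Z_n,nq(n)^2Z_n^2\}\le C\,h_{j-1}.$$

So (10) is equivalent to $\sum_jh_j<\infty$. For large $j$, Lemma A.3 gives

$$\pi_j(\lambda)\le C_\lambda h_{j-1},\qquad\text{and}\qquad\pi_j(\lambda)\ge c_{\lambda,X}\min(1,h_j)\ \text{ if }\ \lambda2^j/|I_j|\le\rho_0.\tag{A.8}$$

If (10) holds, then $\Lambda_q=0$. If (10) fails and $b_n=o(n)$, the lower bound in (A.8) eventually applies for every $\lambda$, so $\Lambda_q=\infty$.

In the remaining case, (10) fails and $b_n/n$ has a positive limit. The lower bound then applies for small $\lambda$, so $\Lambda_q>0$, while $\Lambda^*=0$ by Kolmogorov's strong law. In each case Theorem 3.3 gives the conclusion. ∎

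### A.5 Proof of Corollary 3.1

(i) Take $b_n=n^{1/p}$, so that $\Lambda^*=0$ by the classical strong laws. If $nq(n)^2$ is bounded, the series (10) is at most $C\sum_nEZ_n^2\le C(1+E|X|^p)$.

Conversely, write the series (10) as $E\Psi(|X|)$, where

$$\Psi(v)=\sum_i\min\{z_i,iq(i)^2z_i^2\},\qquad z_i=\min\{1,v/i^{1/p}\}.$$

Suppose that $A=nq(n)^2$ is large, and define $v$ by $v^p=n/\sqrt A\ge\sqrt n$. For $v^p\le i\le n$, we have $z_i\ge v^p/i$ and $iq(i)^2z_i\ge\sqrt A\ge1$. Therefore

$$\Psi(v)\ge v^p(\log\sqrt A-1).$$

If $nq(n)^2$ is unbounded, there are consequently distinct $v_k\ge1$ with $\Psi(v_k)\ge2^kv_k^p$. Let $X$ be symmetric with $P(|X|=v_k)=2^{-k}v_k^{-p}$, and put the remaining mass at zero. Then $E|X|^p<\infty$ and (10) fails.

(ii) More generally, suppose that $EX^2<\infty$, $b_n=o(n)$ and (A4) holds. For large $n$, the $n$th term of (10) lies between

$$c\min\{1/b_n,\ nq(n)^2/b_n^2\}\qquad\text{and}\qquad EX^2\,nq(n)^2/b_n^2.$$

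If $q(n)^2>b_n/n$, the terms with indices in $(n/2,n]$ sum to at least $cn/b_n$. Convergence of (10) permits this for only finitely many $n$. Thus (10) is equivalent to $\sum_nnq(n)^2/b_n^2<\infty$.

Now take $b_n=\sqrt{2n\log\log n}$, for which $\Lambda^*=\sigma$ by the Hartman–Wintner theorem.

(iii) Apply (8) with $x=y=\lambda n$, $\varepsilon=1$ and $r>p$. We multiply each of its three terms by $n^{p-2}$ and sum over $n$.

The series $\sum_nn^{p-2}T^*(\lambda n)$ converges by the theorem of Baum and Katz (1965) and Lévy's inequality. Direct summation gives $\sum_nn^{p-2}R(\lambda n)\le C(1+E|X|^p)$. By Lemma A.4,

$$\pi_I(\lambda n,\lambda n)\le Cn^{-p}\Big(\sum_{i\le n}q(i)^{2/p}\Big)^p.$$

Sufficiency now follows from the weighted Hardy inequality (Hardy et al., 1952), which states that for $a_i\ge0$,

$$\sum_nn^{-2}\Big(\sum_{i\le n}a_i\Big)^p\le C_p\sum_nn^{p-2}a_n^p.$$

For necessity, take $b_n=n$ and a small $\lambda>0$. By (A.8), $\pi_j(\lambda)\ge cq(2^j)^2$ for large $j$. Concatenate independent blocks chosen by (9), as in Section A.3. For $2^j\le n<2^{j+1}$,

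$$P\Big(\max_{k\le n}|S_k|>\lambda n/16\Big)\ge cq(2^j)^2\ge cq(n)^2.$$

Multiplying by $n^{p-2}$ and summing proves necessity. ∎

### A.6 Proof of Theorem 3.5

Put

$$\overline D(u)=\sum_{i\le n}[\delta(X_i,q(i),u)+\delta(-X_i,q(i),u)].$$

By Lemma A.1, $\pi_I(x,x)$ is at most the Lebesgue measure of $\{u:\overline D(u)>x\}$. Apply (8) with $y=x$, $\varepsilon=1$ and $r=p+1$, and integrate against $x^{p-1}dx$. This gives

$$E\max_{k\le n}|S_k|^p\le C_p\Big\{E\max_{k\le n}|S_k^*|^p+\int_0^1\overline D(u)^p\,du+\sum_iE|X_i|^p\Big\}.$$

The inequalities of Doob and Rosenthal bound the first term. Minkowski's inequality and Lemma A.4 bound the second. This proves (11), and Hölder's inequality then gives the upper bound for the best constant.

For the lower bound, put $c_i=q(i)^{2/(p-1)}$, and let $X_i=0$ when $q(i)=0$. For the other indices and small $u$, use Example 4.1 with

$$p_i=u/q(i)^2,\qquad w_i(s)=q(i)^2I(s>1-p_i),\qquad X_i=c_i\{I(U_i>1-p_i)-p_i\}.$$

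Here $w_i\in\mathcal W(q(i),u)$, because $p_i\ge u$. On $\{\Theta=1\}$, all the indicators equal one. As $u\to0$,

$$E|S_n|^p\ge(1+o(1))\,u\Big(\sum_ic_i\Big)^p,\qquad\sum_iE|X_i|^p=(1+o(1))\,u\sum_ic_i,\qquad\Big(\sum_iEX_i^2\Big)^{p/2}=o(u).$$

The best constant is therefore at least $(\sum_ic_i)^{p-1}$. A single nonzero summand shows that it is also at least $1/2$. ∎

### A.7 Proof of Theorem 3.6

Suppose the four series converge. It suffices to prove that $\sum Y_n$ converges a.s., where $Y_n=X_n^{[1]}-EX_n^{[1]}$. By (3), for $u\le1/2$,

$$\delta(\pm Y_n,q(n),u)\le\frac{1-u}u\,\delta\big(X_n^{[1]},q(n),\tfrac12\big).$$

Fix $x>0$. By this bound and Lemma A.1, $\pi_{(k,l]}(x,x)\to0$ for the $Y_n$ as $k\to\infty$, uniformly in $l$.

Apply (8) on $(k,l]$ with $y=x$, $r=2$ and $\varepsilon=1$. Its other two terms are each at most $x^{-2}\sum_{n>k}EY_n^2$, the first by Kolmogorov's inequality. Hence

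$$P\Big(\sup_{l>k}\Big|\sum_{k<n\le l}Y_n\Big|>7x\Big)\to0,$$

which proves a.s. convergence.

Conversely, the first three series converge by the three-series theorem for the independent sequence. Use Example 4.1 with $u=1/2$ and the maximizers of Lemma A.1 for the $X_n^{[1]}$. Given $\Theta=1$, the variables are independent and their series converges a.s. The three-series theorem then shows that

$$\sum_nE(X_n^{[1]}\mid\Theta=1)=\sum_n\Big\{EX_n^{[1]}+\delta\big(X_n^{[1]},q(n),\tfrac12\big)\Big\}$$

converges. Therefore the fourth series converges as well. ∎
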